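# Matching on One Neuron Balances All Covariate Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural score matching pairs units that are close in a narrow linear layer. Its bounds on mean imbalance require elliptical covariates and a layer that is a balancing score, or nearly one. We ask what a narrow layer can achieve when neither condition holds. For any covariate density and any propensity score, subject to two moment conditions, we show that there is a single linear neuron such that matching on it balances all $D$ covariate means exactly. The reason is topological and extends to finite samples: every dataset admits a nearest neighbour matching on one neuron whose mean imbalance in the covariates equals that in the scalar score. For $N$ sub-Gaussian observations with overlap, this imbalance is at most of order $D/N$ up to logarithms, a rate that no weighting improves in the worst case. The resulting estimator is doubly robust. For functions of $k$ linear combinations of the covariates, the best layer of width $d$ leaves a worst-case imbalance of order $\sqrt{k/d}$.

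## 1 INTRODUCTION

In an observational study, treated and control subjects differ before treatment, and these differences bias a direct comparison of their outcomes. *Matching* reduces the bias by comparing each treated subject with a similar control. With many covariates, similar controls are rare, so one usually matches on a low-dimensional score. This is justified when the score is a *balancing score*, meaning that treatment is independent of the covariates given the score (Rosenbaum and Rubin, 1983).

Clivio et al. (2022) obtain such scores from the layers of a neural network. They match on a linear first layer of width five and measure imbalance by the distance between covariate means, the linear MMD. For elliptical covariates and a linear balancing score, they bound this imbalance by the imbalance in the score. For other linear scores, an error term measures the failure of conditional independence. However, a general propensity score admits no linear balancing score of width below the number of covariates. This raises a question: *how wide must a linear layer be for matching on it to balance the covariates, if it need not be a balancing score?*

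In this work, we show that for means the answer is one. We make three contributions. (a) We prove that a mean-balancing neuron exists without any symmetry or propensity model, and give versions of this result that hold for every dataset. (b) We show that nearest neighbour matching on it attains the best worst-case imbalance of any weighting, up to logarithms, and gives a doubly robust estimator. (c) We find the width needed for several treated groups and for nonlinear functions. We also show that computing the neuron exactly is PPAD-hard, while an average of single-neuron matchings with nearly the same imbalance bound is easy to compute.

## 2 MATCHING ON LINEAR SCORES

### 2.1 Problem Setup

We observe units $(X_i,T_i,Y_i)$, $i=1,\dots,N$, with covariates in $\mathbb R^D$, $D\ge2$, and a binary treatment. The treated and control index sets $\mathcal T$ and $\mathcal C$ are non-empty, and $N_t=|\mathcal T|$. We assume that $Y=Y(T)$, that $(Y(0),Y(1))$ is independent of $T$ given $X$, and that $e(x)=P(T=1\mid X=x)$ lies in $(0,1)$. The estimand is
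$$\mathrm{SATT}=\frac1{N_t}\sum_{i\in\mathcal T}\big(Y_i(1)-Y_i(0)\big).$$

Let $P_t$ be the law of $X$ given $T=t$, and let $r=dP_1/dP_0$, which is proportional to $e/(1-e)$. We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P_0)$, and $Pf=\int f\,dP$. The following conditions are used only where stated.

- **(A)** $P_0$ has a Lebesgue density and finite second moments, and $\chi:=\|r-1\|_2<\infty$.
- **(B)** The units are i.i.d., $e\le1-\eta$ for some $\eta>0$, and $\mathbb E\exp(u^\top(X-\mathbb EX))\le\exp(\sigma^2\|u\|^2/2)$ for all $u$.

### 2.2 Key Concepts

A *linear score of width $d$* is a map $x\mapsto Wx$, where $W$ has $d$ orthonormal rows. Matching on it depends only on the row space $E$. A *neuron* is a score of width one, $x\mapsto\theta^\top x$ with $\|\theta\|=1$, and we then write $\theta$ in place of $W$ or $E$.

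**Population matching.** Exact matching on $WX$ gives the controls the treated distribution of the score and preserves their conditional distribution given the score. Let $\Pi_E$ be conditional expectation given $WX$ under $P_0$. The matched controls then have law $Q_E=(\Pi_Er)P_0$. The imbalance in a function $f$ and the mean imbalance are
$$I_E(f)=P_1f-Q_Ef=\langle r-\Pi_Er,f\rangle,\qquad \Delta(E)=\int x\,d(P_1-Q_E).$$
The score itself is balanced, so
$$\Delta(E)\perp E.\tag{1}$$

**Sample matching.** A *matching* is an array $w_{ij}\ge0$, $i\in\mathcal T$, $j\in\mathcal C$, with $\sum_jw_{ij}=1$. Control $j$ receives total weight $K_j=\sum_iw_{ij}$. It is a *nearest neighbour matching on $W$* if $w_{ij}>0$ only when $j$ minimises $\|W(X_i-X_j)\|$ over $\mathcal C$. Thus matching is with replacement, and a treated unit may be split between tied neighbours. The matching is *integral* if no unit is split. The sample mean imbalance and the average score distance are
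$$\hat\Delta(w)=\frac1{N_t}\sum_{i,j}w_{ij}(X_i-X_j),\qquad \rho(W)=\frac1{N_t}\sum_{i\in\mathcal T}\min_{j\in\mathcal C}\|W(X_i-X_j)\|.$$
The sample imbalance reported by Clivio et al. (2022) is $\|\hat\Delta(w)\|^2$.

## 3 RELATED WORK

Existing methods obtain mean balance in three main ways.

- *Symmetry.* Matching on the linear discriminant balances means for Gaussian and ellipsoidal covariates (Rubin, 1976; Rubin and Thomas, 1992), and for discriminant mixtures of proportional ellipsoidal laws (Rubin and Stuart, 2006). These results and Propositions 6 and 7 of Clivio et al. (2022, arXiv version) are the closest to ours. They rely on conditional means being linear in the score.
- *A correct model.* One can match on an estimated propensity score. When the monotone single-index model holds, Balabdaoui et al. (2019) estimate its index from an equation resembling our balance equation. We use their conditional covariance argument for identification. Deconfounding scores relax the balancing property relative to a given outcome model (D'Amour and Franks, 2021; Clivio et al., 2026), and Clivio et al. (2024) bound the bias of a given representation.
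- *Direct optimisation.* Balance can be imposed as $D$ constraints on weights (Hainmueller, 2012) or on matches (Zubizarreta, 2012). Genetic matching searches for a metric under which nearest neighbours are balanced (Diamond and Sekhon, 2013). We prove that such a metric exists among those of rank one.

Matching on all covariates leaves a bias that can dominate $N^{-1/2}$ in moderate dimension (Abadie and Imbens, 2006; Jin, 2026).

Our main tool is the topological lemma behind the centre transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992). To our knowledge, it has not been applied to matching on a score. Section 4.4 combines it with the energy increment argument of Frieze and Kannan (1999), which Błasiok et al. (2024) used to relate network size to multicalibration.

## 4 SINGLE-NEURON MATCHING

### 4.1 Mean Balance Without A Balancing Score

We begin at the population level.

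**Proposition 1.** *Under (A), there is a neuron $\theta$ with $\Delta(\theta)=0$.*

*More generally, let $d\le D$ treated laws each satisfy (A) with the same $P_0$. Then one linear score of width $d$ gives zero mean imbalance for all of them. For $d<D$, this can fail with $d+1$ treated laws.*

*Proof:* See Appendix A.1. □

The reason is that $\theta$ and $-\theta$ produce the same matches, so $\Delta$ is an even function on the sphere. If it never vanished, (1) would allow us to deform $\Delta/\|\Delta\|$ into the identity map. This is impossible, since an even map has even degree and the identity has degree one.

Matching on this neuron removes all bias for every linear outcome model at once, although treatment may remain confounded at each value of the score.

### 4.2 Balance In Every Dataset

In a sample, matches are inexact and change discontinuously with $W$. Nevertheless, all imbalance outside the score can be removed.

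**Proposition 2.** *For every dataset and every $1\le d\le D$, there are a linear score $W$ of width $d$ and a nearest neighbour matching $w$ on $W$ such that*
$$\|\hat\Delta(w)\|=\|W\hat\Delta(w)\|\le\rho(W),$$
*and at most $D$ treated units are split. If the controls lie in a ball of radius $R$, some integral nearest neighbour matching $w'$ on the same score satisfies*
$$\|\hat\Delta(w')\|\le\rho(W)+R\sqrt D/N_t.$$

*Proof:* See Appendix A.2. □

Thus the linear MMD of the covariates equals that of the score, in the matched sample itself. The covariates may be discrete. They may also be replaced by any features, so one neuron placed on top of a hidden layer controls the mean imbalance of that whole layer.

One further parameter removes the remaining imbalance whenever this is possible. A nearest neighbour matching on $\theta$ *with offset* $\lambda\in\mathbb R$ matches unit $i$ to controls minimising $|\theta^\top X_i+\lambda-\theta^\top X_j|$. Let $\bar X_t$ be the treated mean and $H$ the convex hull of the control covariates.

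**Proposition 3.** *For every dataset, the minimum of $\|\hat\Delta(w)\|$ over neurons, offsets and their nearest neighbour matchings is $\operatorname{dist}(\bar X_t,H)$. Any such matching with $\hat\Delta(w)=0$ satisfies*
$$\frac1{N_t}\sum_{i,j}w_{ij}|\theta^\top(X_i-X_j)|\le2\rho(\theta).$$

*Proof:* See Appendix A.2. □

So whenever some convex weighting of the controls balances all means exactly, matching on one neuron with an offset does too. The offset at most doubles the average distance between matched scores.

### 4.3 Rates And Treatment Effect Estimation

We return to matching without an offset. Since the neuron depends on the data, we need bounds that are uniform in $\theta$. Put
$$m=\lceil(2D+2)\eta^{-1}\log N\rceil.$$

**Proposition 4.** *Assume (B) and $N\ge2m$. There is a universal constant $C$ such that the following hold with probability at least $1-2/N$.*

*(i) Every neuron has $N_t\rho(\theta)\le C\sigma m\sqrt{\log N}$. Both matchings of Proposition 2, with $d=1$, can be taken to satisfy*
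$$\|\hat\Delta\|\le\frac{C\sigma}{\eta}\,\frac{D\log^{3/2}N}{N_t}.\tag{2}$$

*(ii) If $X$ has a density, every nearest neighbour matching on every neuron has*
$$\max_jK_j\le3m,\qquad\sum_jK_j^2\le96N/\eta^2+15m^2.$$

*Proof:* See Appendix A.3. □

For comparison, let $X$ be standard Gaussian and let $e$ depend on one linear index. Matching on the true propensity score ignores the other $D-1$ coordinates, so it has $\mathbb E[\|\hat\Delta\|^2\mid N_t]\ge(D-1)/N_t$. Up to logarithms, (2) replaces the rate $\sqrt{D/N}$ by its square. The new rate is optimal under (B).

**Proposition 5.** *For $D\le N$, there is a law satisfying (B) with $\sigma=1$ and $e\equiv1/2$ such that, with probability at least $1-48/D$,*
$$\inf_{\omega\in\mathbb R^{\mathcal C}}\Big\|\bar X_t-\sum_{j\in\mathcal C}\omega_jX_j\Big\|\ge\frac D{6N_t}.$$

*Proof:* See Appendix A.3. □

Now consider the plain matching estimator $\widehat{\mathrm{ATT}}=N_t^{-1}\sum_{i,j}w_{ij}(Y_i-Y_j)$. Let $\mu_0(x)$ and $\nu(x)$ be the conditional mean and variance of $Y(0)$ given $X=x$.

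**Proposition 6.** *Let $N\to\infty$ under (B), with $\sigma$, $\eta$ and $\pi=P(T=1)$ fixed, and let $X$ have a density. Assume that $\nu$ is uniformly bounded away from zero and that $\mathbb E[|Y(0)-\mu_0(X)|^3\mid X]$ is uniformly bounded. Let a neuron $\hat\theta$ and a nearest neighbour matching $w$ on it be chosen from the covariates and treatments, so that (2) holds with probability tending to one.*

*(i) Suppose that $\mu_0$ is affine with slope of bounded norm, and $D\log^{3/2}N=o(\sqrt N)$. Then $(\widehat{\mathrm{ATT}}-\mathrm{SATT})/s_N$ converges in law to $\mathcal N(0,1)$, where*
$$s_N^2=\frac1{N_t^2}\Big(\sum_{i\in\mathcal T}\nu(X_i)+\sum_{j\in\mathcal C}K_j^2\nu(X_j)\Big)$$
*is of exact order $1/N$ in probability.*

*(ii) Suppose instead that the law is fixed, $\mu_0\in L^2(P_0)$, and $e(x)=g(\theta_0^\top x)$ for a unit vector $\theta_0$ and a strictly increasing $g$. Then $\min_\pm\|\hat\theta\pm\theta_0\|\to0$ and $\widehat{\mathrm{ATT}}-\mathrm{SATT}\to0$ in probability.*

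*Proof:* See Appendix A.4. □

Entropy balancing is consistent when the outcome is linear or the propensity score is logistic (Zhao and Percival, 2017). Here the logistic link is replaced by any unknown increasing link, which need not be continuous.

### 4.4 Bounds For Nonlinear Functions

Additional width helps with nonlinear functions. Call $f$ a *$k$-index function* if it depends on $x$ only through $k$ linear combinations.

**Proposition 7.** *(i) Under (A), for each $1\le d\le D$ there is a linear score of width at most $d$ such that $\Delta(E)=0$ and, for all $k$ and all $k$-index functions $f\in L^2(P_0)$,*
$$|I_E(f)|\le\chi\sqrt{\frac{k+1}d}\;\|f-P_0f\|_2.$$

*(ii) If $D\ge2d$, there are Gaussian $P_0,P_1$ with $\chi^2\le1/3$ and the following property. For every linear score of width at most $d$ and every $k\le d$, some non-constant $k$-index function has*
$$|I_E(f)|=\sqrt{\frac k{8d}}\;\|f-P_0f\|_2.$$
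*Moreover, the 1-Wasserstein distance between $P_1$ and $Q_E$ is at least $1/7$.*

*Proof:* See Appendix A.5. □

The required width therefore depends on the measure of imbalance. It is one for the linear MMD. For accuracy $\epsilon$ on all $k$-index functions, with $\chi$ bounded and $D$ large, it is of order $k/\epsilon^2$. For the Wasserstein distance it can be of order $D$.

## 5 EXAMPLES

Two examples in the plane show that familiar choices of neuron do not have the property in Proposition 1. We write $X=(U,V)$ and take $0<\epsilon<1/2$.

### 5.1 The Linear Discriminant

Let $Z\sim\mathcal N(0,1)$ be independent of $U$ in each group. Controls have $U\sim\mathcal N(0,1)$ and $V=U^2+Z$. Treated units have $U\sim\mathcal N(\epsilon,1/2)$ and $V=U^2+Z+c$, with $c=1/2-\epsilon^2$.

The initial mean difference is $(\epsilon,0)$ and the control covariance is diagonal, so the discriminant based on that covariance is $U$. Matching on $U$ gives $\Delta=(0,c)$, which for small $\epsilon$ is much worse than not matching. Matching on $V$ gives $\Delta=(\epsilon,0)$, by symmetry of the controls.

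For $\theta=(\cos\varphi,\sin\varphi)$, the component of $\Delta$ along $(-\sin\varphi,\cos\varphi)$ thus moves from $c$ to $-\epsilon$ as $\varphi$ turns through a right angle. It vanishes in between, and by (1) both means are balanced there.

### 5.2 The Best-Fitting Neuron

Let $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N((0,\epsilon),\operatorname{diag}(1/2,1))$. Then $\Delta(\theta)$ is the projection of $(0,\epsilon)$ onto $\theta^\perp$, so only $\pm V$ balances the means.

Minimising cross-entropy with an unrestricted link maximises the mutual information between $T$ and $\theta^\top X$. This is continuous in $(\theta,\epsilon)$, and at $\epsilon=0$ it is maximised only by the balancing score $\pm U$. As $\epsilon\to0$, the fraction of the mean imbalance removed by the best-fitting neuron therefore tends to zero.

## 6 DISCUSSION AND CONCLUSION

We have shown that matching on a linear score can balance all means without elliptical covariates or the balancing property. One neuron suffices, and it gives nearly optimal worst-case imbalance in finite samples.

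The results have three limitations. 1) Finding the exact solution of Proposition 2 is PPAD-hard. Appendix B proves this and gives an efficient procedure that averages over several neurons. 2) Propositions 4 and 5 differ by a logarithmic factor, and the lower bound is a worst case, since many datasets can be balanced exactly. 3) Proposition 7 concerns populations only.

Two questions remain for future work. 1) The hard instances have poor overlap, so a single neuron satisfying (2) might still be computable efficiently under (B). 2) Section 5.2 suggests adding the post-matching imbalance to the training loss of the first layer. We have not tested this empirically.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74.

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics*, 46.

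Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

Clivio, O., Falck, F., Lehmann, B., Deligiannidis, G. and Holmes, C. (2022). Neural score matching for high-dimensional causal inference. *AISTATS*. arXiv:2203.00554.

Clivio, O., Feller, A. and Holmes, C. (2024). Towards representation learning for weighting problems in design-based causal inference. *UAI*.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

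Diamond, A. and Sekhon, J. S. (2013). Genetic matching for estimating causal effects. *Review of Economics and Statistics*, 95.

Dol'nikov, V. L. (1992). A generalization of the ham sandwich theorem. *Mathematical Notes*, 52.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Papadimitriou, C. and Peng, B. (2021). Public goods games in directed networks. *EC*. arXiv:2106.00718.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70.

Rubin, D. B. (1976). Multivariate matching methods that are equal percent bias reducing, I. *Biometrics*, 32.

Rubin, D. B. and Stuart, E. A. (2006). Affinely invariant matching methods with discriminant mixtures of proportional ellipsoidally symmetric distributions. *Annals of Statistics*, 34.

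Rubin, D. B. and Thomas, N. (1992). Affinely invariant matching methods with ellipsoidal distributions. *Annals of Statistics*, 20.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference*, 5.

Živaljević, R. T. and Vrećica, S. T. (1990). An extension of the ham sandwich theorem. *Bulletin of the London Mathematical Society*, 22.

Zubizarreta, J. R. (2012). Using mixed integer programming for matching in an observational study of kidney failure after surgery. *Journal of the American Statistical Association*, 107.

# Appendices

## A PROOFS OF THEORETICAL RESULTS

### A.1 Population Balance

Let $\mathrm{Gr}(d,D)$ be the compact manifold of $d$-dimensional subspaces of $\mathbb R^D$, and let $u_1,\dots,u_D$ be the standard basis. We recall the following known lemma with its standard proof.

**Lemma 1** (Živaljević and Vrećica, 1990; Dol'nikov, 1992). *If $v_1,\dots,v_d:\mathrm{Gr}(d,D)\to\mathbb R^D$ are continuous, then some $E$ contains $v_1(E),\dots,v_d(E)$.*

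*Proof.* Assume $d<D$. Projecting the $v_l(E)$ onto $E^\perp$ gives a section of the bundle with fibre $(E^\perp)^d$. Its rank $d(D-d)$ equals the dimension of the base, so all smooth sections transverse to zero have the same number of zeros modulo two.

The choice $v_l\equiv u_l$ gives a single zero, at $E_0=\operatorname{span}(u_1,\dots,u_d)$. At the graph of a linear map $A:E_0\to E_0^\perp$, this section equals $(-Au_l)_l+O(\|A\|^2)$, so the zero is transverse. The common parity is therefore odd. A continuous section without zeros could be smoothed into one with even parity, a contradiction. □

**Lemma 2.** *If $P_0$ has a density $p$ and $f\in L^2(P_0)$, then $E\mapsto\Pi_Ef$ is continuous from $\mathrm{Gr}(d,D)$ to $L^2(P_0)$.*

*Proof.* Let $E_n\to E$, and choose orthogonal maps $O_n\to I$ with $O_nE=E_n$. The unitary operators $U_n\phi=\phi\circ O_n$ on $L^2(dx)$ converge strongly to the identity, as do their inverses.

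Write $x=(s,y)\in E\times E^\perp$ and $\phi_s=\phi(s,\cdot)$. Define $A(\phi,\psi)_s$ as the orthogonal projection of $\phi_s$ onto the span of $\psi_s$ in $L^2(dy)$. For $\psi=\sqrt p$ and $\phi=f\sqrt p$,
$$A(\phi,\psi)=\psi\,\Pi_Ef,\qquad A(U_n\phi,U_n\psi)=U_n(\psi\,\Pi_{E_n}f).$$

Every subsequence has a further subsequence along which $(U_n\phi)_s\to\phi_s$ and $(U_n\psi)_s\to\psi_s$ for almost every $s$. If $\psi_s\ne0$, the projections converge. If $\psi_s=0$, then $\phi_s=0$, and they converge to zero because their norms are at most $\|(U_n\phi)_s\|_{L^2(dy)}$. These bounds converge in $L^2(ds)$. Generalised dominated convergence gives $A(U_n\phi,U_n\psi)\to A(\phi,\psi)$ in $L^2(dx)$. Applying $U_n^{-1}$ proves the claim. □

**Proof of Proposition 1.** The coordinates of $x$ belong to $L^2(P_0)$. By Lemma 2, the mean imbalance $\Delta_l(E)$ of the $l$-th treated law is continuous in $E$. Lemma 1 gives $E$ containing every $\Delta_l(E)$, and (1) then forces each to be zero.

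For the last claim, take $P_0=\mathcal N(0,I)$ and treated laws $\mathcal N(u_l,I)$, $l\le d+1$. Then $\Delta_l(E)$ is the projection of $u_l$ onto $E^\perp$, and no $E$ of dimension $d$ contains all these $u_l$. □

### A.2 Sample Balance

**Proof of Proposition 2.** The costs $c_{ij}(E)=\|W(X_i-X_j)\|^2$ are continuous in $E$. For $\tau>0$, put
$$w_{ij}^\tau=\frac{\exp(-c_{ij}/\tau)}{\sum_{l\in\mathcal C}\exp(-c_{il}/\tau)}.\tag{3}$$
Lemma 1, with every $v_l(E)$ equal to $\hat\Delta(w^\tau(E))$, gives $E_\tau$ with $\hat\Delta(w^\tau(E_\tau))\in E_\tau$. Along some sequence $\tau\to0$, compactness gives $E_\tau\to E$ and $w^\tau(E_\tau)\to w$. Hence $\hat\Delta(w)\in E$.

If $c_{ij}(E)>c_{il}(E)$, then
$$w_{ij}^\tau(E_\tau)\le\exp\big(-(c_{ij}(E_\tau)-c_{il}(E_\tau))/\tau\big)\to0.\tag{4}$$
So $w$ is a nearest neighbour matching on $W$. Since $\hat\Delta(w)\in E$, we have $\|\hat\Delta(w)\|=\|W\hat\Delta(w)\|$. This is at most $\rho(W)$ by the triangle inequality.

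The nearest neighbour matchings on $W$ with this value of $\hat\Delta$ form a polytope, given by non-negativity and $N_t+D$ equations. Replace $w$ by a vertex. It has at most $N_t+D$ positive entries and at least one in each row, so at most $D$ rows are split.

Finally, let each split unit $i$ independently choose control $j$ with probability $w_{ij}$. The resulting integral matching $w'$ has $\mathbb E\|\hat\Delta(w')-\hat\Delta(w)\|^2\le DR^2/N_t^2$. Some realisation meets this bound. □

We will use the following identity for scalar scores:
$$(a-s_j)^2-(a-s_l)^2=(s_l-s_j)(2a-s_j-s_l).\tag{5}$$

**Proof of Proposition 3.** Write $s_i=\theta^\top X_i$. The matched control mean always lies in $H$, so $\|\hat\Delta\|\ge\operatorname{dist}(\bar X_t,H)$.

*Suppose $\bar X_t$ is interior to $H$.* Then $\min_{\mathcal C}s_j<\theta^\top\bar X_t<\max_{\mathcal C}s_j$ for every $\theta$. Use the weights (3) with $c_{ij}=(s_i+\lambda-s_j)^2$. The derivative of $\sum_jw^\tau_{ij}s_j$ in $\lambda$ is $2/\tau$ times the variance of $s_j$ under these weights, so it is positive. The limits as $\lambda\to-\infty$ and $\lambda\to+\infty$ are the smallest and largest control scores.

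Thus a unique offset $\lambda_\tau(\theta)$ gives $\theta^\top\hat\Delta=0$. It is continuous by the implicit function theorem. It is odd in $\theta$, because $(\theta,\lambda)$ and $(-\theta,-\lambda)$ give the same weights. The resulting $\hat\Delta$ is therefore a continuous function of the line $\mathbb R\theta$ and is orthogonal to that line. By Lemma 1, it vanishes at some $\theta_\tau$.

Let $\tau\to0$ along a sequence on which the neurons, weights and offsets converge to $\theta$, $w$ and $\lambda\in[-\infty,\infty]$. Then $\hat\Delta(w)=0$. If $\lambda=+\infty$, (4) and (5) show that $w$ uses only controls of largest score, which contradicts $\hat\Delta(w)=0$. The case $-\infty$ is symmetric. So $\lambda$ is finite, and (4) shows that $w$ is a nearest neighbour matching with this offset.

*Suppose $\bar X_t$ is not interior to $H$.* Its nearest point $q\in H$ is then a boundary point, so $\theta^\top q=\max_{\mathcal C}s_j$ for some unit $\theta$. The point $q$ is a convex combination of controls attaining this maximum. For large $\lambda$, these controls are nearest neighbours of every treated unit. Using that convex combination in every row gives $\hat\Delta=\bar X_t-q$.

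*Score distances.* The case $\lambda=0$ is immediate, and by changing signs we may assume $\lambda>0$. Let $l(i)$ be a nearest neighbour of $i$ without offset. If $w_{ij}>0$, adding the optimality inequalities for the squared distances of $j$ and $l(i)$ gives $s_j\ge s_{l(i)}$. Hence
$$\sum_{i,j}w_{ij}|s_i-s_j|\le\sum_i|s_i-s_{l(i)}|+\sum_{i,j}w_{ij}(s_j-s_{l(i)}).$$
When $\hat\Delta(w)=0$, the last sum equals $\sum_i(s_i-s_{l(i)})\le N_t\rho(\theta)$. □

### A.3 Rates

**Proof of Proposition 4.**

*Runs of treated units.* Condition on the covariates. Each $\theta$ orders the units by score, with ties broken by index. The ordering is determined by the signs of $h=\binom N2$ linear forms in $\theta$. By the usual count of faces of a hyperplane arrangement, there are at most $\sum_{l\le D}2^l\binom hl\le(2h+1)^D\le N^{2D}$ orderings.

Couple the treatments with i.i.d. Bernoulli$(1-\eta)$ variables $T_i'\ge T_i$. The probability that some ordering has $m$ consecutive units with $T'=1$ is at most $N^{2D+1}\exp(-\eta m)\le1/N$.

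Fix an ordering and extend its $T'$ sequence to an infinite i.i.d. sequence. Let $G_l$ count the ones immediately before its $l$-th zero. The $G_l$ are i.i.d. and stochastically dominated by $Z/\eta$, where $Z$ is standard exponential. Put $a=\eta/(2m)$. Since $\exp(y)\le1+y\exp(y)$,
$$\mathbb E\exp\big(a\min(G_l,m)^2\big)\le1+a\eta^{-2}\,\mathbb E[Z^2\exp(Z/2)]=1+16a/\eta^2.$$
By Markov's inequality,
$$\sum_{l\le N}\min(G_l,m)^2\le16N/\eta^2+2m^2\tag{6}$$
except with probability $\exp(-\eta m)$. So, except with probability $1/N+1/N^2$, in every ordering all runs of ones are shorter than $m$, and their squared lengths sum to at most the right side of (6).

*Sums of covariates.* For a set $S$ of units, a $1/2$-net of the sphere gives
$$P\Big(\Big\|\sum_{i\in S}(X_i-\mathbb EX)\Big\|>2\sigma\sqrt{2|S|(D\log5+t)}\Big)\le\exp(-t).$$
Apply this to all sets of size $m$ with $t=(m+2)\log N$, and to singletons with $t=3\log N$. Except with probability $2/N^2$, all these sums of size $m$ have norm at most $C'\sigma m\sqrt{\log N}$, and $\max_i\|X_i-\mathbb EX\|\le C'\sigma\sqrt{D+\log N}$. Here $C'$ is universal. The total failure probability is at most $2/N$.

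*Part (i).* Sort the scores as $s_{(1)}\le\dots\le s_{(N)}$. Every window of $m$ consecutive units contains a control. A treated unit in position $l\le N-m$ is thus within $s_{(l+m)}-s_{(l)}$ of a control, and one in position $l>N-m$ is within $s_{(l)}-s_{(l-m)}$. Therefore
$$N_t\rho(\theta)\le2\sum_{l\le N-m}(s_{(l+m)}-s_{(l)})=2\Big(\sum_{l>N-m}s_{(l)}-\sum_{l\le m}s_{(l)}\Big)\le4C'\sigma m\sqrt{\log N}.$$
In Proposition 2 we may take $R=C'\sigma\sqrt{D+\log N}$, so that $R\sqrt D\le2C'\sigma m$. This gives (2).

*Part (ii).* Almost surely, any $D$ differences $X_a-X_b$ indexed by the edges of a forest are linearly independent, since their determinant is a non-zero polynomial. Hence, for every $\theta$, fewer than $D$ treated units share their score with a control. Otherwise, joining $D$ of them to such controls would give $D$ independent vectors orthogonal to $\theta$.

For each distinct control score $s$, let $A_s$ count the treated units with score $s$. Let $L_s^-$ and $L_s^+$ count those in the two adjacent open gaps between control scores, including unbounded gaps. The controls with score $s$ receive total weight at most $L_s^-+L_s^++A_s\le3m$.

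The gaps are disjoint blocks within runs of ones, and each is adjacent to at most two control scores. By (6),
$$\sum_jK_j^2\le3\sum_s\big((L_s^-)^2+(L_s^+)^2+A_s^2\big)\le6(16N/\eta^2+2m^2)+3D^2.$$
Since $D\le m$, the claim follows. □

**Proof of Proposition 5.** Let $X=\xi Z$, where $\xi\sim\mathrm{Bernoulli}(D/N)$, $Z\sim\mathcal N(0,I)$ and a fair treatment are independent. Condition (B) holds with $\sigma=1$. Let $A$ and $B$ count the treated and control units with $\xi=1$. Each has mean $D/2$ and variance at most $D/2$. By Chebyshev's inequality, $A\ge D/4$ and $B\le3D/4$ except with probability $16/D$.

Condition on all $\xi_i$, all $T_i$ and the control covariates. On the event above, the squared distance from $N_t\bar X_t$ to the span of the controls is $A$ times a chi-squared variable with $D-B\ge D/4$ degrees of freedom. This variable falls below half its mean with probability at most $8/(D-B)\le32/D$. Otherwise the squared distance is at least $D^2/32$. □

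### A.4 Treatment Effect Estimation

**Lemma 3.** *Fix a law satisfying (B) under which $X$ has a density, and let $f\in L^2(P_0)$. Then*
$$\sup_{\theta,w}\Big|\frac1{N_t}\sum_jK_jf(X_j)-Q_\theta f\Big|\to0$$
*in probability, where $w$ ranges over the nearest neighbour matchings on $\theta$.*

*Proof.* By linearity in $w$, it suffices to consider integral matchings. Work on the event of Proposition 4, where $\sum_jK_j^2\le C_1N$, $\max_jK_j=O(\log N)$ and $\sup_\theta N_t\rho(\theta)=o(N)$. Also, $N_t/N\to\pi$ in probability. For any $\phi$,
$$\sum_jK_j|\phi(X_j)|\le\Big(C_1N\sum_{j\in\mathcal C}\phi(X_j)^2\Big)^{1/2},\qquad|Q_\theta\phi|\le\|r\|_2\|\phi\|_2.\tag{7}$$
By truncation, the law of large numbers and rescaling, we may therefore assume $|f|\le1$.

*Approximation.* Fix $\epsilon>0$. For each $\theta$, there is a Lipschitz function $h_\theta$ of $\theta^\top x$, bounded by one, with $\|\Pi_\theta f-h_\theta\|_2<\epsilon$. By Lemma 2, the same univariate function works for nearby neurons. Compactness then gives one Lipschitz constant $\Lambda$ for all $\theta$. Also choose $\delta\in(0,1)$ such that $|Q_\theta f-Q_{\theta'}f|\le\epsilon$ whenever $\|\theta-\theta'\|<\delta$.

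*Reduction to polynomially many neurons.* We use a sample compression argument. Consider the vectors $2X_a-X_b-X_c$, allowing $b=c$, together with a fixed $\delta/3$-net of the sphere. Given $\theta$, take the cone of vectors whose inner products with these have weakly the same signs as those of $\theta$, and vanish whenever those of $\theta$ vanish. This polyhedral cone is pointed and non-zero, so it has an extreme ray, with unit generator $\theta'$.

By (5), every nearest neighbour matching on $\theta$ is also one on $\theta'$. Moreover, $\|\theta-\theta'\|<\delta$, since otherwise a net point near $(\theta-\theta')/\|\theta-\theta'\|$ would strictly separate them. Up to sign, $\theta'$ is determined by a list of $D-1$ linearly independent vectors from our collection to which it is orthogonal. There are $O(N^{3D})$ lists, each involving at most $3D$ units. It suffices to treat the neurons they determine.

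*One list.* Condition on the units of a list, which fixes its neuron $\theta$. The other units are i.i.d., and almost surely they have a unique nearest neighbour matching among themselves. Let $\tilde K_j$ be its weights, set to zero on the list. Deleting the list changes only the matches of treated units that are in it or are matched into it. Hence $\sum_j|K_j-\tilde K_j|=O(\log N)$, and $\sum_j\tilde K_j^2\le2C_1N$ for large $N$.

By Hoeffding's inequality, each of the following fails with exponentially small probability, uniformly in the list:

- $|\sum_j\tilde K_j(f-\Pi_\theta f)(X_j)|\le\epsilon N$ or $\sum_j\tilde K_j^2>2C_1N$. Here we also condition on all scores and treatments, which fixes $\tilde K$ and leaves the summands independent and centred.
- $\sum_{j\in\mathcal C}(\Pi_\theta f-h_\theta)(X_j)^2\le2\epsilon^2N$.
- $|\sum_{i\in\mathcal T}h_\theta(X_i)-N\pi P_1h_\theta|\le\epsilon N$.

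A union bound makes these hold for all lists with probability tending to one. The first two and (7) give $\sum_jK_jf(X_j)=\sum_jK_jh_\theta(X_j)+O(\epsilon N)$. The last sum is within $\Lambda N_t\rho(\theta)=o(N)$ of $\sum_{i\in\mathcal T}h_\theta(X_i)$. Finally,
$$|P_1h_\theta-Q_\theta f|=|\langle r,h_\theta-\Pi_\theta f\rangle|\le\epsilon\|r\|_2.$$
Together with the third bound, this proves the lemma, since $\epsilon$ is arbitrary. □

**Proof of Proposition 6.** With $\varepsilon_i=Y_i(0)-\mu_0(X_i)$,
$$\widehat{\mathrm{ATT}}-\mathrm{SATT}=\frac1{N_t}\sum_{i,j}w_{ij}\big(\mu_0(X_i)-\mu_0(X_j)\big)+\frac1{N_t}\Big(\sum_{i\in\mathcal T}\varepsilon_i-\sum_{j\in\mathcal C}K_j\varepsilon_j\Big).$$
Given the covariates and treatments, the second term is a sum of independent centred variables with total variance $s_N^2$. In both parts $m=o(\sqrt N)$, so Proposition 4(ii) shows that $s_N^2$ is of exact order $1/N$.

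*(i)* The conditional Lyapunov ratio is at most a constant times $\max(1,\max_jK_j)/(N_ts_N)=O_P(m/\sqrt N)$. The Berry–Esseen inequality gives asymptotic normality of the second term. The first term is the inner product of $\hat\Delta(w)$ with the slope of $\mu_0$, which is $o_P(N^{-1/2})$ by (2).

*(ii)* The ratio $r$ is a bounded, strictly increasing function of $\theta_0^\top x$. If $\theta\ne\pm\theta_0$, the pair $(\theta^\top X,\theta_0^\top X)$ has a density, so $\theta_0^\top X$ is conditionally non-degenerate. Therefore
$$\theta_0^\top\Delta(\theta)=\mathbb E_{P_0}\Big[\operatorname{Cov}_{P_0}\big(r(X),\theta_0^\top X\mid\theta^\top X\big)\Big]>0.$$
Lemma 3 applied to the coordinates, together with (2) and the law of large numbers for treated units, gives $\Delta(\hat\theta)\to0$. Continuity and compactness yield $\min_\pm\|\hat\theta\pm\theta_0\|\to0$. By Lemma 3 again, the first term is $I_{\hat\theta}(\mu_0)+o_P(1)$. By Lemma 2, it converges to $I_{\theta_0}(\mu_0)=0$. □

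### A.5 Nonlinear Functions

**Proof of Proposition 7.** *(i)* By Lemma 2, the function
$$J(F)=\|\Pi_Fr-1\|_2^2-\frac{\chi^2}d\dim F$$
attains its maximum over all subspaces of $\mathbb R^D$. Let $F$ be a maximiser of least dimension. Since $J(\{0\})=0$ and $J\le0$ in dimensions at least $d$, we have $\dim F\le d-1$.

For lines $\ell\subset F^\perp$, the vector $\Delta(F+\ell)$ is continuous in $\ell$, lies in $F^\perp$ and is orthogonal to $\ell$. Lemma 1, applied within $F^\perp$, gives $E=F+\ell$ with $\Delta(E)=0$.

Let $f$ depend only on the projection onto a subspace $G$ of dimension at most $k$, and put $S=E+G$. Then
$$I_E(f)=\langle\Pi_Sr-\Pi_Er,f-P_0f\rangle.$$
Since $F\subset E\subset S$, Pythagoras' theorem and $J(S)\le J(F)$ give
$$\|\Pi_Sr-\Pi_Er\|_2^2\le\|\Pi_Sr-1\|_2^2-\|\Pi_Fr-1\|_2^2\le\chi^2(k+1)/d.$$
The Cauchy–Schwarz inequality concludes.

*(ii)* Let $P_0=\mathcal N(0,I)$, and obtain $P_1$ by lowering the variances of the first $2d$ coordinates to $1-a$, where $a=1/(2\sqrt d)$. Then $1+\chi^2=(1-a^2)^{-d}\le4/3$.

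The span of these coordinates meets $E^\perp$ in dimension at least $d$. Let $V$ be the orthogonal projection onto a $k$-dimensional subspace of the intersection. On that subspace, $VX$ is centred Gaussian with covariance $I$ under $P_0$ and $Q_E$, and $(1-a)I$ under $P_1$. For $f(x)=\|Vx\|^2$, we get $|I_E(f)|=ak$ and $\|f-P_0f\|_2=\sqrt{2k}$, as claimed.

For $Z\sim\mathcal N(0,I_d)$, Hölder's inequality gives $\mathbb E\|Z\|\ge d^{3/2}/\sqrt{d(d+2)}\ge\sqrt{d/3}$. With $k=d$, the 1-Lipschitz function $\|Vx\|$ therefore has imbalance
$$(1-\sqrt{1-a})\,\mathbb E\|Z\|\ge\frac1{4\sqrt3}>\frac17.\qquad\square$$

## B COMPUTATIONAL COMPLEXITY

Consider the following version of Blackwell's (1956) approachability procedure. Start with $S_0=0$. At step $l$, compute any nearest neighbour matching $w^{(l)}$ on the direction of $S_{l-1}$, using any neuron if $S_{l-1}=0$. Set $S_l=S_{l-1}+\hat\Delta(w^{(l)})$. Each step takes $O(ND+N\log N)$ operations.

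**Proposition 8.** *(i) If the dataset has diameter $\Gamma$, the average of the first $l$ matchings has imbalance at most $\sup_\theta\rho(\theta)+\Gamma/\sqrt l$.*

*(ii) Given a rational dataset, it is PPAD-hard to find $\theta\ne0$ and a nearest neighbour matching $w$ on its direction with $\hat\Delta(w)\in\mathbb R\theta$.*

*Proof.* *(i)* Put $\bar\rho=\sup_\theta\rho(\theta)$. By construction, $S_{l-1}^\top\hat\Delta(w^{(l)})\le\bar\rho\|S_{l-1}\|$. Hence $\|S_l\|^2\le(\|S_{l-1}\|+\bar\rho)^2+\Gamma^2$. Induction gives $\|S_l\|\le l\bar\rho+\Gamma\sqrt l$, and the averaged matching has imbalance $\|S_l\|/l$.

*(ii)* For some constant $\epsilon>0$, the following problem is PPAD-hard (Papadimitriou and Peng, 2021, Theorem 4.7). Given a directed graph on $\{1,\dots,n\}$ and a threshold $t\in(0,1)$, find $y\in[0,1]^n$ such that $y_v\le\epsilon$ whenever $\sum_{l\to v}y_l>t+\epsilon$, and $y_v\ge1-\epsilon$ whenever $\sum_{l\to v}y_l<t-\epsilon$.

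Work in $\mathbb R^{n+1}$ with basis $u_0,\dots,u_n$. Let $M=\lceil C_2n^4/\epsilon\rceil$ for a large constant $C_2$, and put
$$a_v=\sum_{l\to v}u_l-\frac{2t}Mu_0,\qquad b_v=u_0+u_v.$$
For each $v$, place a treated unit at $10v\,u_0$ and two controls at $10v\,u_0-(a_v\pm b_v)$. Add a last control at $10(n+1)u_0$ and a last treated unit at $(10(n+1)+M)u_0+\sum_v(b_v-a_v)$.

Every matching has $N_t\hat\Delta=Mu_0+O(n^2)$. A solution can therefore be scaled so that $\theta^\top u_0=1$ and $\|\theta-u_0\|=O(n^2/M)$. For large $C_2$, the scores of group $v$ are within $1/2$ of $10v$ or $10v\pm1$, and that of the last control is $10(n+1)$. So treated unit $v$ is matched within its own group, and the last treated unit is matched to the last control.

Let $y_v$ be the weight on the control $10v\,u_0-(a_v+b_v)$, and let $\bar y=\sum_vy_v$. Then
$$N_t\hat\Delta=Mu_0+2\sum_vy_vb_v,\qquad\theta^\top u_v=\frac{2y_v}{M+2\bar y}.$$
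Thus $\theta^\top b_v>0$, and $\theta^\top a_v$ has the sign of $\sum_{l\to v}y_l-t-2t\bar y/M$, where $0\le2t\bar y/M\le\epsilon$. The nearest neighbour rule forces $y_v=0$ when $\theta^\top a_v>0$, and $y_v=1$ when $\theta^\top a_v<0$. Hence $y$ solves the given instance. □
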